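\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Exact Limits of Saturated Passivity--based PI Tracking of Periodic Trajectories for Strictly Dissipative Bilinear Systems, with Application to the Boost and Modular Multilevel Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The passivity--based PI controller of Cisneros et al.\ (2015) achieves global tracking in a class of bilinear systems for all positive definite gains, under a rank condition and with unbounded inputs. We determine how much of this guarantee survives when the inputs are clipped to a box, as duty ratios are. The PI may have no anti--windup or a stable back--calculation loop. For each nonconstant periodic feedforward input, one explicit inequality is necessary and sufficient for global tracking to hold in all strictly dissipative systems of the class. Without anti--windup it is violated for all gains and every such feedforward, however small. Whenever it is violated, tracking fails on an open set of initial conditions for a boost converter with suitably chosen parameters and periodic sources. For diagonal gains and normalized anti--windup gain $\kappa$, the guarantee covers all these feedforwards up to modulation depth $\rho$ if and only if $2\rho/(1+\rho)\le\kappa\le 2/(1+\rho)$. For the modular multilevel converter we exhibit permanent saturation when anti--windup is absent or weak. Under the strict inequality we prove global tracking of its periodic trajectories with nonzero arm currents.
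\end{abstract}

\section{Introduction}

Averaged models of power converters are bilinear, and their switches move energy without creating it. This leads to a passive incremental model, around which a PI loop can be closed \cite{SV,JOGC}. Cisneros, Pirro, Bergna, Ortega, Ippoliti and Molinas \cite{C15} carried the idea from set points to time--varying references. Their result is attractive because it needs no tuning: the same gains work for every system that verifies a linear matrix inequality (LMI) and a rank condition.

The control in \cite{C15} is unbounded, while in both of its applications the inputs lie between zero and one. Every implementation therefore clips the PI. For regulation this obstacle can be overcome, since Zonetti et al.\ \cite{Z21} keep the input in range by a monotone transformation of the controller and retain global stability. One might expect tracking to behave likewise, at least when the nominal input stays far from its limits.

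The objective of this paper is to show that it does not, and to find the exact boundary. We allow arbitrary positive definite gains, with either no anti--windup or a stable back--calculation loop. To the gains and the feedforward input $u_\star$ we associate an explicit number $\mu(u_\star)$, which does not depend on the plant. For nonconstant periodic $u_\star$, global tracking holds for all strictly dissipative systems of the class \emph{if and only if} $\mu(u_\star)\ge0$ (Proposition~\ref{p:exact}). Two consequences stand out.
\begin{itemize}
\item Without anti--windup, no gains preserve the guarantee for any nonconstant periodic feedforward.
\item The guarantee holds for all such feedforwards with values inside the input range if and only if the proportional gain is diagonal and the anti--windup gain is its inverse.
\end{itemize}
The counterexamples are boost converters, constructed from the gains and the feedforward, that would track exponentially in open loop. We also study the modular multilevel converter (MMC) of \cite{C15} with its circuit parameters fixed. There the clipped PI can hold all submodules bypassed, or all inserted, forever.

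Earlier work is related as follows. Zare et al.\ \cite{Za23} weaken the rank condition of \cite{C15} to persistency of excitation, for an unconstrained proportional law. The anti--windup gain singled out above is that of the classical conditioning technique \cite{HKH}; our contribution is its necessity. Van den Berg, Pogromsky and Rooda \cite{BPR} observed that saturated loops around marginally stable linear plants can have several responses to one periodic input, and designed anti--windup to exclude this. The operator $\M$ used below is an anticausal multiplier of Zames--Falb type \cite{ZF}; see \cite{HDC} for multipliers in forced systems. Closest to our sufficiency argument is the work of Heath, Carrasco and Altshuller \cite{HCA}. They give a sufficient norm bound on multipliers for asymmetric and time--varying nonlinearities, and it contains the ratio $(1+\rho)/(1-\rho)$ behind the interval in the abstract. Our condition is specific to each feedforward signal, and it is also necessary for closed--loop tracking. The necessity part is in the spirit of converse passivity theorems \cite{KS}. Here, however, the offending plant must be bilinear, its feedforward is prescribed, and its output is dictated by its reference.

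Section~2 formulates the problem. Section~3 studies passivity of the clipped controller, and Section~4 gives the exact condition. Sections~5 and~6 treat the two converters, and Section~7 concludes.

\section{Global Tracking Problem with Bounded Inputs}

We study the system
\begin{equation}\label{sys}
\dot x=Ax+d(t)+\sum_{k=1}^m u_kB_kx,\qquad x\in\R^n,\quad u\in U:=[-1,1]^m,
\end{equation}
where $d$ is bounded and continuous. The class is that of \cite{C15}.

\begin{assumption}\label{a:lmi}
There is $P=P^\top>0$ such that $Q:=-\frac12(PA+A^\top P)\ge0$ and $PB_k+B_k^\top P=0$ for all $k$.
\end{assumption}

The system is \emph{strictly dissipative} if $Q>0$. Any other box of inputs is reduced to $U$ by an affine change of each $u_k$, which preserves Assumption~\ref{a:lmi}.

An \emph{admissible trajectory} is a bounded solution $x_\star$ of \eqref{sys} on $\R_+$ generated by a continuous input $u_\star:\R_+\to U$, called its \emph{feedforward}. Put $\tilde x=x-x_\star$, $\tilde u=u-u_\star$ and $V=\frac12\tilde x^\top P\tilde x$. Let $\mathcal C(x_\star)$ be the matrix with rows $x_\star^\top B_k^\top P$. Since $PB_k$ is skew--symmetric, we have, as in \cite[Lemma 1]{C15},
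\begin{equation}\label{plant}
y:=\mathcal C(x_\star)x=\mathcal C(x_\star)\tilde x,\qquad \dot V=-\tilde x^\top Q\tilde x+\tilde u^\top y.
\end{equation}
The rank condition of \cite{C15} asks that
\[
\mathcal O(t):=\begin{bmatrix}\mathcal C(x_\star(t))\\ Q^{1/2}\end{bmatrix}
\]
have rank $n$. It is automatic when $Q>0$.

The controller is
\begin{equation}\label{pi}
s=u_\star-K_py+K_iz,\qquad u=\sat(s),\qquad \dot z=-y-K_a(s-u),
\end{equation}
where $\sat$ clips each component to $[-1,1]$. It coincides with the PI of \cite{C15} while $s\in U$.

\begin{assumption}\label{a:gain}
$K_p$ and $K_i$ are symmetric and positive definite. Either $K_a=0$ or $-K_aK_i$ is Hurwitz.
\end{assumption}

This covers $K_a=\kappa K_p^{-1}$ for every $\kappa\ge0$. Both assumptions are in force throughout. Closed--loop solutions are unique and exist for all $t\ge0$, because the vector field is locally Lipschitz and of linear growth. We speak of \emph{global tracking} if, for all $(x(0),z(0))$, the signals $x,z$ are bounded and $\tilde x(t)\to0$.

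To state our condition, let
\[
D=K_p^{-1},\qquad \Lambda=K_iD,\qquad G=D-K_a,\qquad h(\tau)=G^\top\Lambda e^{-\Lambda\tau}.
\]
The eigenvalues of $\Lambda$ are positive. For a bounded signal $f$ define
\begin{equation}\label{mult}
\hat f(t)=\int_0^\infty\Lambda e^{-\Lambda\tau}f(t+\tau)\,d\tau,\qquad \M f=Df-G^\top\hat f .
\end{equation}
Thus $\hat f$ is a weighted average of the future of $f$, and $\frac{d}{dt}\hat f=\Lambda(\hat f-f)$. It is used only in the analysis. Finally, set
\begin{equation}\label{mu}
b_k=D_{kk}-\sum_{l\ne k}|D_{kl}|-\sum_{l}\int_0^\infty|h_{kl}(\tau)|\,d\tau,\qquad
\mu(u_\star)=\min_k\Big(b_k-\sup_{t\ge0}|(\M u_\star)_k(t)|\Big).
\end{equation}

We write $\av{\cdot}$ for the mean of a periodic signal, $\one$ for the vector of ones, $|\cdot|_1$ for the $1$--norm, and $|v|_D^2=v^\top Dv$. Inequalities between vectors hold componentwise, and $\sgn0:=1$. Periodic signals are extended to all of $\R$.

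\section{Passivity of the Saturated PI Controller}

Both directions of our result come from one identity. Let $f$ be bounded, and suppose that signals $z,y,q,g$ satisfy
\begin{equation}\label{form}
\dot z=-DK_iz+Dg+Gq,\qquad y=D(K_iz-g-q).
\end{equation}
Since $\Lambda^\top=DK_i$, we have $\frac{d}{dt}(\hat f^\top z)=-f^\top DK_iz+\hat f^\top Dg+\hat f^\top Gq$. Hence, almost everywhere,
\begin{equation}\label{id}
f^\top y+\frac{d}{dt}(\hat f^\top z)=(\hat f-f)^\top Dg-q^\top\M f .
\end{equation}
The controller \eqref{pi} has the form \eqref{form} with $g=\tilde u$ and $q=s-u$. The first lemma shows that the map $y\mapsto-\tilde u$ is passive when $\mu(u_\star)\ge0$.

\begin{lemma}\label{l:pass}
Suppose $\mu:=\mu(u_\star)\ge0$, and let \eqref{pi} be driven by any continuous $y$. Given $t_f\ge0$, let $f=\tilde u$ on $[0,t_f]$ and $f=0$ afterwards. Then, with $q=s-u$,
\[
\int_0^{t_f}\Big(\tilde u^\top y+|\hat f-\tilde u|_D^2+\mu|q|_1\Big)dt\le\frac12z(0)^\top K_iz(0).
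\]
\end{lemma}

\begin{proof}
The signal $\bar u=f+u_\star$ takes values in $U$ at all times. If $t\le t_f$ and $q_k(t)\ne0$, then $\bar u_k(t)=\sgn q_k(t)$. Bounding every other value of $\bar u$ in \eqref{mult} by one gives
\[
\sgn(q_k(t))\,(\M\bar u)_k(t)\ge b_k.
\]
As $\M f=\M\bar u-\M u_\star$, it follows that $q^\top\M f\ge\mu|q|_1$ on $[0,t_f]$.

Apply \eqref{id} with $g=f$ and subtract $\frac{d}{dt}\frac12\hat f^\top K_i^{-1}\hat f=\hat f^\top D(\hat f-f)$. On $[0,t_f]$ this yields
\[
f^\top y+|\hat f-f|_D^2+q^\top\M f=-\frac{d}{dt}\Big(\hat f^\top z-\frac12\hat f^\top K_i^{-1}\hat f\Big).
\]
The expression in parentheses vanishes at $t_f$, because $\hat f(t_f)=0$. At $t=0$ it is at most $\frac12z(0)^\top K_iz(0)$, by completing the square. Integration finishes the proof.
\end{proof}

When $\mu(u_\star)<0$ there is instead a waveform $c$ whose large multiples draw energy from the controller in every period.

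\begin{lemma}\label{l:act}
Let $u_\star$ be continuous, periodic and nonconstant, with $\mu(u_\star)<0$. There exist a period $T$ of $u_\star$, a smooth $T$--periodic $c$, and a $T$--periodic $u^\circ$ with values in $\{-1,1\}^m$ and finitely many discontinuities per period, such that
\begin{equation}\label{power}
\av{c^\top(u^\circ-u_\star)}=3
\end{equation}
and the following holds.
\begin{enumerate}
\item[(i)] If $K_a=0$, then $u^\circ=\one$ and $K_i\av c=-\one$.
\item[(ii)] If $K_a\ne0$, there are smooth $T$--periodic $z^\circ,q^\circ$ with
\begin{equation}\label{lin}
q^\circ=K_iz^\circ-K_pc,\qquad \dot z^\circ=-c-K_aq^\circ,
\end{equation}
and $u^\circ_lq^\circ_l>0$ for all $l$, except at finitely many instants per period.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some Fourier coefficient of $u_\star$ of nonzero order does not vanish. So there is a smooth periodic $g$ with $\av g=0$ and $\av{g^\top u_\star}\ne0$. Take $c=-K_i^{-1}\one+\theta g$, with the scalar $\theta$ determined by \eqref{power}.

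(ii) Choose $k$, $t_0$ and $\sigma\in\{-1,1\}$ with $\sigma(\M u_\star)_k(t_0)>b_k$. For a period $T>1$ of $u_\star$, define the $T$--periodic signal $u^\circ$ by
\begin{align*}
u^\circ_k&=\sigma,\quad u^\circ_l=-\sigma\sgn D_{kl}\quad(l\ne k) &&\text{on }[t_0-1,t_0),\\
u^\circ_l(t_0+\tau)&=\sigma\sgn h_{kl}(\tau)\quad(\text{all }l)&&\text{for }0\le\tau<T-1 .
\end{align*}
It has finitely many discontinuities per period because $h$ is analytic. By continuity of $\widehat{u^\circ}$,
\[
\lim_{t\uparrow t_0}\sigma(\M u^\circ)_k(t)\le b_k+2\sum_l\int_{T-1}^\infty|h_{kl}(\tau)|\,d\tau .
\]
Fix $T$ so large that the right side is below $\sigma(\M u_\star)_k(t_0)$, and put $f=u^\circ-u_\star$. Then $\sigma(\M f)_k<0$ on an open interval $J\subset(t_0-1,t_0)$.

Let $\phi\ge0$ be smooth and $T$--periodic, with zeros of infinite order at the discontinuities of $u^\circ$ and no other zeros. Let $\psi\ge0$ be smooth, $T$--periodic, nonzero and supported in $J+T\mathbb Z$. Define
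\[
q^\circ_k=\phi u^\circ_k+N\sigma\psi,\qquad q^\circ_l=\phi u^\circ_l\quad(l\ne k).
\]
This signal is smooth and has the required signs. For large $N$ we have $\av{q^{\circ\top}\M f}<0$. Multiply $q^\circ$ by a positive constant so that this mean equals $-3$.

Let $z^\circ$ be the $T$--periodic solution of the stable equation $\dot z^\circ=-DK_iz^\circ+Gq^\circ$, and set $c=D(K_iz^\circ-q^\circ)$. Then \eqref{lin} holds. Averaging \eqref{id} with $g=0$ gives $\av{f^\top c}=-\av{q^{\circ\top}\M f}=3$.
\end{proof}

\section{An Exact Condition for Global Tracking}

We begin with sufficiency, which does not require periodicity.

\begin{proposition}\label{p:suf}
Consider \eqref{sys} in closed loop with \eqref{pi}, for any admissible trajectory and any initial condition.
\begin{enumerate}
\item[(i)] If $\mu(u_\star)\ge0$, then $x$ is bounded and $Q^{1/2}\tilde x\to0$.
\item[(ii)] If $\mu(u_\star)>0$, then in addition $z$ is bounded and $y\to0$. Moreover $\tilde x\to0$, provided the smallest singular value of $\mathcal O(t_j)$ is bounded away from zero along an increasing sequence $t_j\to\infty$ with bounded gaps. For periodic $x_\star$, the rank condition at one instant suffices.
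\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{plant} and Lemma~\ref{l:pass}, for every $t_f$,
\begin{equation}\label{total}
V(t_f)+\int_0^{t_f}\Big(\tilde x^\top Q\tilde x+|\hat f-\tilde u|_D^2+\mu|q|_1\Big)dt\le V(0)+\frac12z(0)^\top K_iz(0).
\end{equation}
Hence $x$ is bounded and $Q^{1/2}\tilde x\in\mathcal L_2$. The inputs and $d$ are bounded, so $\dot x$, $\dot x_\star$ and $\dot y$ are bounded too. Barbalat's lemma gives (i).

Let $p=\widehat{\tilde u}$. As $t_f\to\infty$, $\hat f\to p$ pointwise, so $p-\tilde u\in\mathcal L_2$ by \eqref{total} and Fatou's lemma. If $\mu>0$, then also $q\in\mathcal L_1$. By \eqref{form}, the signal $w=K_iz-p$ obeys
\[
\dot w=-\Lambda w-2\Lambda(p-\tilde u)+K_iGq .
\]
This is a stable linear system with input in $\mathcal L_2+\mathcal L_1$, so $w\in\mathcal L_2\cap\mathcal L_\infty$. Since $p$ is bounded, so is $z$. Furthermore,
\[
y=D\big(w+(p-\tilde u)-q\big)\in\mathcal L_2+\mathcal L_1,
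\]
which implies $\int_t^{t+1}|y|\to0$. As $\dot y$ is bounded, $y\to0$.

We now have $\mathcal O\tilde x\to0$, so $V(t_j)\to0$ under the last hypothesis. By \eqref{plant}, $\dot V\to0$. The gaps being bounded, $V\to0$.
\end{proof}

The following is our main result. Its necessity part uses the construction of Section~5, which depends only on Lemma~\ref{l:act}.

\begin{proposition}\label{p:exact}
Let the gains verify Assumption~\ref{a:gain}, and let $u_\star:\R_+\to U$ be continuous, periodic and nonconstant. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mu(u_\star)\ge0$.
\item[(b)] The controller \eqref{pi} achieves global tracking for every system \eqref{sys} that verifies Assumption~\ref{a:lmi} with $Q>0$, and every admissible trajectory with feedforward $u_\star$.
\item[(c)] It does so for every boost converter \eqref{boost} and every periodic admissible trajectory with feedforward $u_\star$.
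\end{enumerate}
If $K_a=0$, all three statements are false.
\end{proposition}

\begin{proof}
If $K_a=0$, then $\int_0^\infty h=D$, so $b_k\le0$ for all $k$. Condition (a) would force $\M u_\star=D(u_\star-\hat u_\star)=0$. Then $\frac{d}{dt}\hat u_\star=0$ and $u_\star=\hat u_\star$ would be constant. Thus (a) is false when $K_a=0$.

Assume (a). Proposition~\ref{p:suf}(i) gives $\tilde x\to0$. By the previous paragraph $-K_aK_i$ is Hurwitz. Since $\dot z+K_aK_iz$ is bounded, $z$ is bounded. This proves (b), of which (c) is a special case. Proposition~\ref{p:boost} shows that (c) fails whenever (a) does.
\end{proof}

For $0<\rho\le1$, say that the gains \emph{tolerate modulation depth} $\rho$ if (b) holds for every continuous, periodic, nonconstant $u_\star$ with values in $[-\rho,\rho]^m$.

\begin{corollary}\label{c:window}
Gains verifying Assumption~\ref{a:gain} tolerate depth $\rho$ if and only if
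\begin{equation}\label{depth}
\rho\le\min_k\frac{b_k}{2D_{kk}-b_k}.
\end{equation}
They tolerate every depth $\rho<1$ if and only if $K_p$ is diagonal and $K_a=K_p^{-1}$. If $K_p,K_i$ are diagonal and $K_a=\kappa K_p^{-1}$, they tolerate depth $\rho$ if and only if
\begin{equation}\label{window}
\frac{2\rho}{1+\rho}\le\kappa\le\frac{2}{1+\rho}.
\end{equation}
\end{corollary}

\begin{proof}
For the signals in question,
\[
|(\M u_\star)_k(t)|\le\rho\sum_l\Big(|D_{kl}|+\int_0^\infty|h_{kl}|\Big)=\rho(2D_{kk}-b_k).
\]
This bound is approached by signals of long period with $u_{\star l}(0)=\rho\sgn D_{kl}$ that converge to $-\rho\sgn h_{kl}$ in $\mathcal L_1$ on bounded subintervals of $\R_+$. Proposition~\ref{p:exact} now gives \eqref{depth}.

The right side of \eqref{depth} is at most one. It equals one exactly when $b_k=D_{kk}$ for all $k$, that is, when $D$ is diagonal and $G=0$. In the last case of the statement, $b_k=D_{kk}(1-|1-\kappa|)$. Then \eqref{depth} reads $|1-\kappa|\le(1-\rho)/(1+\rho)$, which is \eqref{window}.
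\end{proof}

\begin{remark}
For constant $u_\star$, diagonal gains and $K_a=0$, one has $\mu(u_\star)=0$. Hence $\tilde x\to0$ in every strictly dissipative system, by Proposition~\ref{p:suf}(i). Regulation thus lies exactly on the boundary, and any periodic ripple in the feedforward crosses it.
\end{remark}

\begin{remark}
For $m=1$, $\kappa=K_aK_p$ is the integral time divided by the anti--windup time constant. At depth $\rho=0.9$ the interval \eqref{window} is only $[18/19,20/19]$. Knowing the waveform widens it. For $u_\star=\rho\cos\omega t$ and $\Omega=\omega K_p/K_i$, condition (a) reads
\[
\rho\sqrt{\frac{\kappa^2+\Omega^2}{1+\Omega^2}}\le\min\{\kappa,2-\kappa\}.
\]
\end{remark}

\section{Application to the Boost Converter}

\subsection{Model and Problem Formulation}

Consider a boost converter with $m$ branches, each with its own source and a series resistance $r$:
\begin{equation}\label{boost}
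L\frac{di}{dt}=E(t)-ri-av,\qquad C\dot v=a^\top i-\frac vR,\qquad a=\frac{\one+u}2\in[0,1]^m.
\end{equation}
Here $i\in\R^m$, $v\in\R$ and $L,C,r,R>0$. For $m=1$ this is the usual two--state averaged model. Assumption~\ref{a:lmi} holds with
\[
P=\diag(LI_m,C),\qquad Q=\diag(rI_m,1/R)>0,\qquad y=\tfrac12(i_\star v-v_\star i).
\]
By \eqref{plant}, the open--loop control $u=u_\star$ tracks exponentially. We show that, when $\mu(u_\star)<0$, the saturated PI can turn an error that is an arbitrarily small fraction of the reference into a permanent error comparable with it.

\begin{proposition}\label{p:boost}
Let $u_\star:\R_+\to U$ be continuous, periodic and nonconstant, with $\mu(u_\star)<0$. There is $\beta>0$ with the following property. For each $\varepsilon\in(0,1)$ there exist $\lambda>0$, a converter \eqref{boost} with continuous periodic $E$, and a periodic admissible trajectory with feedforward $u_\star$ and $|i_\star|,|v_\star|\le\beta\lambda$, such that every closed--loop solution with
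\begin{equation}\label{init}
\varepsilon\lambda<\tilde v(0)<\lambda,\qquad|\tilde i(0)|<1/\lambda,\qquad|z(0)|<\lambda^2
\end{equation}
satisfies $\liminf_{t\to\infty}\tilde v(t)\ge\lambda/2$.
\end{proposition}

\subsection{Generation of references}

Take $T,c,u^\circ$ from Lemma~\ref{l:act} and put $\beta=2\sqrt m\max|c|$. For a small $\delta>0$, to be fixed last, choose
\[
L=R=1,\qquad C=r=1/\delta,\qquad\lambda=\delta^{-1/2}.
\]
Let $\nu$ be the $T$--periodic solution of $C\dot\nu=2a_\star^\top c-\nu$, where $a_\star=(\one+u_\star)/2$. Then $|\nu|\le\beta$. The choice
\[
i_\star=2\lambda c,\qquad v_\star=\lambda\nu,\qquad E=\frac{di_\star}{dt}+ri_\star+a_\star v_\star
\]
gives an admissible trajectory with the stated bounds.

\subsection{The Closed Loop}

\begin{proof}[Proof of Proposition~\ref{p:boost}]
In the variables $\xi=\tilde v/\lambda$, $\eta=\tilde i/\lambda$ and $\zeta=\delta z$,
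\begin{equation}\label{err}
\dot\xi=\delta\big(c^\top\tilde u+a^\top\eta-\xi\big),\qquad
\dot\eta=-\frac\eta\delta-a\xi-\frac12\nu\tilde u,\qquad
\delta y=c\xi-\frac12\nu\eta .
\end{equation}
Conditions \eqref{init} become $\varepsilon<\xi(0)<1$, $|\eta(0)|<\delta$ and $|\zeta(0)|<1$.

\emph{Step 1: bounds valid for any input.} We have $|a|\le\sqrt m$, $|\tilde u|\le2\sqrt m$ and $|c^\top\tilde u|\le\beta$. For small $\delta$, the vector field \eqref{err} therefore points strictly inward on the boundary of the set
\[
|\xi|\le\beta+2,\qquad|\eta|\le\sqrt m\,(2\beta+3)\,\delta .
\]
The solution starts in this set and remains there. From \eqref{err} and \eqref{pi},
\begin{equation}\label{est}
\dot\xi=O(\delta),\qquad\delta s=K_i\zeta-K_pc\,\xi+O(\delta),\qquad\dot\zeta=-c\,\xi-K_a\,\delta s+O(\delta).
\end{equation}
Here and below, the implied constants do not depend on $\delta$, $t$ or the solution.

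\emph{Step 2: the control follows $u^\circ$.} We claim that there are a time $t_1$ and a $T$--periodic set $Z$ of measure at most $T/\beta$ per period, both independent of $\delta$ and of the solution, such that for small $\delta$
\begin{equation}\label{claim}
t\ge t_1,\quad t\notin Z,\quad\xi\ge\varepsilon/4\ \text{on }[0,t]\qquad\Longrightarrow\qquad u(t)=u^\circ(t).
\end{equation}

Suppose first that $K_a=0$. During one period $\xi$ varies by $O(\delta)$, and $K_i\av c=-\one$. By \eqref{est}, over each complete period in $[0,t]$ every component of $K_i\zeta$ grows by at least $T\varepsilon/4-O(\delta)\ge T\varepsilon/8$. Thus $\delta s_l(t)\ge\varepsilon t/8-O(1)$ for all $l$. So \eqref{claim} holds with $Z$ empty and $t_1$ large.

Suppose now that $-K_aK_i$ is Hurwitz, and put $\chi=\zeta-\xi z^\circ$. By \eqref{lin} and \eqref{est},
\[
\delta s-\xi q^\circ=K_i\chi+O(\delta),\qquad\dot\chi=-K_aK_i\chi+O(\delta),\qquad\chi(0)=O(1).
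\]
Hence $\delta s-\xi q^\circ=O(e^{-\gamma t}+\delta)$ for some fixed $\gamma>0$. Choose $\theta>0$ so small that $Z=\{t:\min_lu^\circ_lq^\circ_l<\theta\}$ has the required measure. For $t_1$ large and $\delta$ small, the hypotheses of \eqref{claim} give $u^\circ_l\,\delta s_l\ge\varepsilon\theta/8\ge\delta$ for all $l$. Thus $\sat(s)=u^\circ$, as claimed.

\emph{Step 3: the error grows.} Let $t_j=t_1+(j-1)T$. We show by induction that
\[
\xi\ge\varepsilon/4\ \text{on }[0,t_j]\qquad\text{and}\qquad\xi(t_j)\ge\varepsilon/2.
\]
For small $\delta$ this holds at $j=1$, because $\dot\xi=O(\delta)$. If it holds at $j$, the same estimate gives $\xi\ge\varepsilon/4$ on $[0,t_{j+1}]$. By \eqref{power}, \eqref{claim} and $|c^\top(u-u^\circ)|\le\beta$,
\[
\int_{t_j}^{t_{j+1}}c^\top\tilde u\,dt\ge3T-\beta\,\frac T\beta=2T .
\]
Integrating the first equation of \eqref{err}, we obtain
\[
\xi(t_{j+1})\ge\xi(t_j)+\delta T\big(2-\xi(t_j)-O(\delta)\big)\ge(1-\delta T)\,\xi(t_j)+\delta T .
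\]
With $\delta T<1$, this closes the induction and gives $\liminf_j\xi(t_j)\ge1$. Therefore $\liminf_{t\to\infty}\xi(t)\ge1-O(\delta)\ge1/2$.
\end{proof}

\begin{remark}
The set \eqref{init} is open and contains points with $z(0)=0$, so resetting the integrator at start--up does not avoid the failure. The converter depends on the gains and on $u_\star$, and no sign restriction is placed on its sources or states. The example limits what can be guaranteed over the class; a particular plant may still track when $\mu(u_\star)<0$. In the next section the circuit parameters are given in advance.
\end{remark}

\section{Application to the Modular Multilevel Converter}

\subsection{Model and Problem Formulation}

We write the MMC model of \cite{C15} in arm coordinates:
\begin{equation}\label{mmc}
\begin{aligned}
2L\frac{di_c}{dt}&=v_{dc}-2Ri_c-a_1v_1-a_2v_2,\\
L'\frac{di_g}{dt}&=-R'i_g-\tfrac12(a_1v_1-a_2v_2)-v_g,\\
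C'\dot v_k&=a_ki_k,\qquad k=1,2.
\end{aligned}
\end{equation}
Here $i_c$ and $i_g$ are the circulating and output currents, $i_{1,2}=i_c\pm i_g/2$ are the arm currents, and $v_1,v_2$ are the arm capacitor voltages. The grid voltage is $v_g$, and all constants are positive. The insertion indices of half--bridge arms are $a=(\one+u)/2\in[0,1]^2$. Assumption~\ref{a:lmi} holds with
\[
P=\diag(2L,L',C',C'),\qquad Q=\diag(2R,R',0,0),\qquad y_k=\tfrac12(i_{\star k}v_k-v_{\star k}i_k).
\]
The inputs of \cite{C15} are $a_1\pm a_2$. That change of coordinates maps a PI with positive definite gains to another one. Gains that are diagonal in either set of coordinates satisfy, in ours,
\begin{equation}\label{rows}
K_p\one>0,\qquad K_i\one>0.
\end{equation}

\begin{remark}
The rank condition is equivalent to $i_{\star1}i_{\star2}\ne0$. A periodic trajectory has $\av{a_{\star k}i_{\star k}}=0$, so if $a_\star>0$ each arm current vanishes at least once per period. The condition therefore cannot hold at all times along such a trajectory. Proposition~\ref{p:mmc}(iii) does not need it.
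\end{remark}

\subsection{Generation of references}

For grid--connected operation we use the following exact references. Fix $\rho\in(0,1)$ and $\omega>0$. For a dc current $I$, put $E_0=v_{dc}/2-RI$ and
\begin{equation}\label{ref}
i_{\star c}=I,\qquad i_{\star g}=\frac{4I}\rho\cos\omega t,\qquad a_{\star k}v_{\star k}=E_0(1\mp\rho\cos\omega t),
\end{equation}
with the upper sign for $k=1$. The corresponding grid voltage is the sinusoid
\[
v_g=E_0\rho\cos\omega t-R'i_{\star g}-L'\frac{di_{\star g}}{dt}.
\]
The arm powers $a_{\star k}v_{\star k}i_{\star k}$ have zero mean. So, for small $|I|$, the equations
\[
\frac{C'}2\frac{d}{dt}v_{\star k}^2=a_{\star k}v_{\star k}i_{\star k},\qquad\av{v_{\star k}^2}=v_{dc}^2
\]
define periodic voltages $v_{\star k}=v_{dc}+O(I)$. Then $a_{\star k}=\frac12(1\mp\rho\cos\omega t)+O(I)\in(0,1)$, and the trajectory is admissible. With $\mathrm j^2=-1$, define
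\[
H=\frac1{1-2\omega^2L'C'+2\mathrm j\omega R'C'},\qquad\Gamma=1-\frac{6-\rho^2}4\operatorname{Re}H.
\]

\subsection{The Closed Loop}

The next lemma is a test for permanent saturation. It applies to any system verifying Assumption~\ref{a:lmi}.

\begin{lemma}\label{l:lock}
Let $x_\star,u_\star$ be $T$--periodic and $K_a=\kappa K_p^{-1}$. Let $x^\circ$ be a $T$--periodic solution of \eqref{sys} with a constant input $u^\circ\in\{-1,1\}^m$, and let $y^\circ=\mathcal C(x_\star)x^\circ$. In each of the following cases there is a nonempty open set of initial conditions, with $x(0)$ as close to $x^\circ(0)$ as desired, on which $u\equiv u^\circ$:
\begin{enumerate}
\item[(i)] $u^\circ_k(K_i\av{y^\circ})_k<0$ for all $k$, and $\kappa=0$;
\item[(ii)] $u^\circ_k(K_p\av{y^\circ})_k<0$ for all $k$, and $\kappa>0$ is sufficiently small.
\end{enumerate}
In case (i), $|z(t)|\to\infty$ on this set.
\end{lemma}

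\begin{proof}
Solve the plant and integrator equations with $u$ replaced by $u^\circ$. If $u^\circ_ks_k\ge1$ for all $k$ and $t$, the result is the closed--loop solution. The $P$--norm of $x-x^\circ$ does not increase, so $\sup_t|y-y^\circ|$ is small when $x(0)$ is close to $x^\circ(0)$.

In case (i) there are therefore $\gamma,N>0$ such that, for these $x(0)$,
\[
u^\circ_ks_k(t)\ge u^\circ_k(K_iz(0))_k+\gamma t-N .
\]
It suffices to take $u^\circ_k(K_iz(0))_k>N+1$ for all $k$. Then $s$, and hence $z$, diverges.

In case (ii) the integrator equation is
\[
\dot z=-\kappa DK_iz-(1-\kappa)y-\kappa D(u_\star-u^\circ).
\]
For $y=y^\circ$ it has an exponentially stable periodic solution. By variation of constants this solution is $O(1/\kappa)$ as $\kappa\to0$, so its derivative is $O(1)$. Along it, $s-\av s=O(1)$, while averaging the integrator equation gives $\av s=u^\circ-K_p\av{y^\circ}/\kappa$. Thus $u^\circ_ks_k\ge2$ for small $\kappa$. For any such $\kappa$, stability keeps $u^\circ_ks_k>1$ for all nearby initial conditions.
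\end{proof}

\begin{proposition}\label{p:mmc}
Consider the MMC \eqref{mmc} in closed loop with \eqref{pi}. In (i) and (ii), let $K_a=\kappa K_p^{-1}$, where $\kappa$ is zero or is positive and sufficiently small, depending on the other data.
\begin{enumerate}
\item[(i)] Let $v_g=0$. Take any $K_p,K_i$ and any periodic admissible trajectory, with periodic feedforward, such that $v_{\star k}>0$, $\av{i_{\star g}}=0$ and $i_{\star g}\not\equiv0$. On a nonempty open set of initial conditions with positive capacitor voltages, $a\equiv0$, $i_g\to0$ and $i_c\to v_{dc}/(2R)$.
\item[(ii)] Assume \eqref{rows}, and take the reference \eqref{ref} with $I\Gamma<0$ and $|I|$ sufficiently small. On a nonempty open set of initial conditions, $a\equiv\one$ and the state converges to a periodic solution with $i_c=0$ and $\av{v_1}=\av{v_2}=v_{dc}/2$.
\item[(iii)] Every periodic admissible trajectory with $\mu(u_\star)>0$, $i_{\star1}\not\equiv0$ and $i_{\star2}\not\equiv0$ is tracked globally.
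\end{enumerate}
\end{proposition}

\begin{proof}
(i) The mean power balance of the reference is
\[
v_{dc}\av{i_{\star c}}=2R\av{i_{\star c}^2}+R'\av{i_{\star g}^2}>0.
\]
Hence $\av{i_{\star k}}=\av{i_{\star c}}>0$. With $a=0$ the voltages are constant, $i_g\to0$ and $i_c\to I_{sc}:=v_{dc}/(2R)$. At the equilibrium with voltages $v_k^\circ$,
\[
2\av{y^\circ_k}=\av{i_{\star c}}v^\circ_k-\av{v_{\star k}}I_{sc}.
\]
So $\av{y^\circ}$ can be made equal to any $w\ge0$ by a choice of positive $v_k^\circ$. If $K$ is positive definite and $w$ minimizes $w^\top Kw$ over the unit simplex, then $(Kw)_k\ge w^\top Kw>0$ for all $k$. Use $K=K_i$ when $\kappa=0$ and $K=K_p$ otherwise, and apply Lemma~\ref{l:lock} with $u^\circ=-\one$.

(ii) With $a=\one$, the pairs $(i_c,v_1+v_2)$ and $(i_g,v_1-v_2)$ form two damped series RLC circuits. In the first, $i_c\to0$ and $v_1+v_2\to v_{dc}$. In the second, $\Delta=v_1-v_2$ obeys
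\[
L'C'\ddot\Delta+R'C'\dot\Delta+\Delta/2=-v_g.
\]
The attracting periodic solution therefore has $\av{v_k^\circ}=v_{dc}/2$ and
\[
v^\circ_k=\frac{v_{dc}}2\Big(1\mp\rho\operatorname{Re}\big(He^{\mathrm j\omega t}\big)\Big)+O(I).
\]
Since $i^\circ_k=C'\dot v^\circ_k$, integration by parts gives $\av{v_{\star k}i^\circ_k}=-\av{a_{\star k}i_{\star k}v^\circ_k}$. Thus $2\av{y^\circ_k}=\av{(1+a_{\star k})i_{\star k}v^\circ_k}$. From \eqref{ref},
\[
(1+a_{\star k})i_{\star k}=I\Big(1\pm\Big(\frac3\rho-\frac\rho2\Big)\cos\omega t-\frac12\cos2\omega t\Big)+O(I^2).
\]
Multiplying and averaging, we find
\[
\av{y^\circ}=\tfrac14v_{dc}I\,\Gamma\,\one+O(I^2).
\]
By \eqref{rows} and $I\Gamma<0$, Lemma~\ref{l:lock} applies with $u^\circ=\one$ when $|I|$ is small.

(iii) By Proposition~\ref{p:suf}, all signals are bounded, $\tilde i_k\to0$ and $y\to0$. Hence $i_{\star k}\tilde v_k\to0$, and
\[
\frac{C'}2\frac{d}{dt}\tilde v_k^2=a_k\tilde i_k\tilde v_k+(a_k-a_{\star k})\,i_{\star k}\tilde v_k\to0 .
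\]
Let $T$ be the period, and choose $t_0$ with $i_{\star k}(t_0)\ne0$. Then $\tilde v_k(t_0+jT)\to0$ as $j\to\infty$. Together these two limits give $\tilde v_k\to0$.
\end{proof}

\begin{remark}
In (i) the dc source is short--circuited through the arms, and the construction uses capacitor voltages above their nominal values. Case (ii) occurs at half the nominal mean voltage and, unless $\Gamma=0$, in one of the two directions of power flow. The laboratory values of \cite{C15} give $C'=0.66$ mF, $L'=25$ mH, $R'=10\,\Omega$, $v_{dc}=150$ V and $\omega=100\pi$. Then $H\approx-0.10-0.19\,\mathrm j$ and $\Gamma>1$. Connected to a grid as a lightly loaded rectifier, that model can remain saturated with arm voltages of about $75\pm16\rho$ V instead of $150$ V. In (i) and (ii) we do not claim that the open set meets $\{z(0)=0\}$. By (iii), a diagonal $K_p$ with $K_a=K_p^{-1}$ removes both failures whenever $0<a_{\star k}<1$ over the period.
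\end{remark}

\section{Conclusions}

The tuning--free guarantee of the passivity--based PI does not extend to periodic tracking with clipped inputs. Over the strictly dissipative bilinear systems, and with no anti--windup or a stable back--calculation loop, it holds for a nonconstant periodic feedforward exactly when $\mu(u_\star)\ge0$. This excludes the plain clipped PI for all gains. As the modulation depth approaches one, only the conditioning technique with a diagonal proportional gain remains. The boost converter attains the bound, and permanent saturation occurs in the MMC with given parameters.

The exact range of anti--windup gains for one fixed converter is not determined here. Neither is state convergence in the boundary case $\mu(u_\star)=0$ with singular $Q$.

\begin{thebibliography}{99}

\bibitem{C15} R. Cisneros, M. Pirro, G. Bergna, R. Ortega, G. Ippoliti and M. Molinas. Global tracking passivity--based PI control of bilinear systems and its application to the boost and modular multilevel converters. arXiv:1503.07376, 2015.

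\bibitem{SV} S. R. Sanders and G. C. Verghese. Lyapunov--based control for switched power converters. \emph{IEEE Trans. Power Electronics}, 7(1):17--24, 1992.

\bibitem{JOGC} B. Jayawardhana, R. Ortega, E. Garc\'ia-Canseco and F. Casta\~nos. Passivity of nonlinear incremental systems: application to PI stabilization of nonlinear RLC circuits. \emph{Systems \& Control Letters}, 56:618--622, 2007.

\bibitem{Z21} D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh. PID passivity--based droop control of power converters: large--signal stability, robustness and performance. arXiv:2101.05047, 2021.

\bibitem{Za23} A. R. Zare, M. Aliyari Shoorehdeli, M. Tavan and K. Sabahi. Adaptive output feedback tracking control for bilinear systems. arXiv:2309.01002, 2023.

\bibitem{HKH} R. Hanus, M. Kinnaert and J.-L. Henrotte. Conditioning technique, a general anti--windup and bumpless transfer method. \emph{Automatica}, 23(6):729--739, 1987.

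\bibitem{BPR} R. van den Berg, A. Pogromsky and J. Rooda. Convergent systems design: anti--windup for marginally stable plants. In \emph{Proc. 45th IEEE Conference on Decision and Control}, 2006.

\bibitem{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope--restricted nonlinearities. \emph{SIAM J. Control}, 6(1):89--108, 1968.

\bibitem{HDC} W. P. Heath, S. Das and J. Carrasco. Multipliers for forced Lurye systems with slope--restricted nonlinearities. arXiv:2512.24453.

\bibitem{HCA} W. P. Heath, J. Carrasco and D. A. Altshuller. Multipliers for nonlinearities with monotone bounds. arXiv:2009.09366, 2020.

\bibitem{KS} S. Z. Khong and A. van der Schaft. The converse of the passivity and small--gain theorems for input--output maps. arXiv:1707.00148, 2017.

\end{thebibliography}

\end{document}
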